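# Local Splits and Global Fit in Hierarchical Latent Class Models of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A *latent class* (LC) model explains categorical manifest variables by one hidden class variable. A *hierarchical latent class* (HLC) model [21] uses a tree of hidden variables. Both are fitted by local search, often by splitting a hidden state and reusing the other parameters [15], [14], [20]. Karčiauskas, Jensen and Kočka [15] argue that, with probability 1, an LC model of non-maximal likelihood can be improved by a split involving two manifest variables. They propose extending the approach to HLC models and to structural EM [8]. Behind this lies a question that such a search cannot avoid: when local splits stop helping, can a very different model still fit much better?

Earlier results give partial answers. Lindsay's criterion [16] characterises a global maximum for mixtures, but requires a search over all possible components. Second-order splitting criteria [9] are only local. Gaussian mixtures have bad local maxima [13], and the global convergence theorem of [22] assumes separated components. Mossel and Roch [18] learn latent trees with nonsingular transition matrices. Small marginals certify the fit of fully observed trees [7], and marginals of order $O(\log k)$ determine a mixture of $k$ subcubes [5]. General $k$-class models, however, require marginals of order $2k-1$ (see [11]).

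In this paper, we show that splits of polylogarithmic order suffice at every fixed depth. Suppose that no such split raises the log-likelihood of an HLC model by an inverse quasi-polynomial amount. Then its squared Hellinger error is at most twice that of any competitor of the same depth and cardinality bounds, plus $\varepsilon$. The competitor may use a different tree. The data distribution is arbitrary, and no separation, rank or genericity condition is needed. The order must be at least polylogarithmic, and the depth bound cannot be dropped. For LC models with positive parameters that no split improves at all, we obtain the optimal order $\Theta(\log k)$ at fixed $\varepsilon$.

The result gives a quasi-polynomial algorithm that either improves a given model or certifies it. It does not bound the number of splits needed to reach a certified model. The main tool is a low-degree approximation theorem for the likelihood ratio of two shallow models with unrelated structures.

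## 2 Local Splitting

### 2.1 Notation and Definitions

An HLC model is a Bayesian network on a rooted tree whose leaves are manifest and whose other nodes are hidden. Its *depth* is the largest number of hidden nodes on a root-to-leaf path, so LC models have depth 1.

Fix $D\ge1$. The fitted model $M$ has depth at most $D$ and $n$ nodes, each with at most $k$ states. We write $x$ for manifest states and $z$ for hidden states. The data distribution $P$ is arbitrary, except that $LL(M)=\sum_xP(x)\ln M(x)$ is finite. Put
$$\operatorname{aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)},\qquad h^2(P,Q)=2-2\operatorname{aff}(P,Q).$$

Let $\mathcal S_0$ consist of the distributions of at most one variable. A member of $\mathcal S_d$ is a mixture of at most $k$ distributions, each of which is a product of members of $\mathcal S_{d-1}$ over its own partition of the variables. These classes are closed under marginalisation and under conditioning on values of variables. The class $\mathcal S_D$ contains all HLC models of depth at most $D$ with at most $k$ states per node, on all trees.

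The *completed data* have distribution $\nu(z,x)=P(x)M(z\mid x)$. A *cell* $C$ assigns states $a_v$ to a set $S$ of nodes that contains the root and is closed under taking parents. Its *order* is $|S|$, and its *residual* is $\nu(C)-M(C)$.

If $M(C)>0$, the *split* at $C$ with weight $\alpha$ changes $M$ as follows:

- Each hidden $v\in S$ receives a new state $a_v^*$, which reuses the parameters of $a_v$ for all children outside $S$.
- Given $a_v^*$, a child $u\in S$ takes state $a_u^*$ if it is hidden and $a_u$ if it is manifest.
- The new root state has probability $\alpha$, and the old root probabilities are multiplied by $1-\alpha$.

The new model has the same tree and the manifest distribution $(1-\alpha)M+\alpha M(\cdot\mid C)$. The order of the split is that of $C$. Unlike the splits in [15], it allows unequal weights and large changes on $S$.

We generate $M$ from independent *noise variables* $\omega_v$, one for each node. Here $\omega_v$ lists an independent draw of the state of $v$ for every state of its parent. We extend $\nu$ by $\nu(\omega)=P(x)M(\omega\mid x)$.

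A function of independent variables has an orthogonal Hoeffding decomposition $f=\sum_Sf_S$. Each $f_S$ depends only on the variables in $S$, and $\|f_S\|_\infty\le2^{|S|}\|f\|_\infty$ [19, Chapter 8]. We write $f^{\le s}=\sum_{|S|\le s}f_S$.

### 2.2 Theoretical Properties of Local Splitting

**Theorem 1** *There is a constant $c$, depending only on $D$, with the following property. Let $0<\varepsilon<1$, $N=100nk/\varepsilon$ and $t=\lceil(\ln N)^c\rceil$. If every residual of order at most $t$ is at most $N^{-t}$, then*
$$h^2(P,M)\le2h^2(P,Q)+\varepsilon\qquad\text{for every }Q\in\mathcal S_D.\tag{1}$$
*If (1) fails, some split of order at most $t$ raises $LL(M)$ by at least $2N^{-2t}$.*

The proof uses two short lemmas and an approximation theorem.

**Lemma 1** *If $0<\beta\le\nu(C)-M(C)$, the split at $C$ with weight $\beta/(1-M(C))$ raises $LL(M)$ by at least $2\beta^2$.*

*Proof.* Let $\tau=M(C)+\beta$. After new states are identified with their originals, the split multiplies complete-data probabilities by $\tau/M(C)$ on $C$ and by $(1-\tau)/(1-M(C))$ elsewhere. By Jensen's inequality, the gain is at least
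$$\nu(C)\ln\frac{\tau}{M(C)}+(1-\nu(C))\ln\frac{1-\tau}{1-M(C)}.$$
This increases with $\nu(C)$. At $\nu(C)=\tau$ it is at least $2\beta^2$, by Pinsker's inequality. ■

The next lemma is in the spirit of the Hellinger robustness of maximum likelihood over convex models [2].

**Lemma 2** *Let $r=\sqrt{P/M}$. If a function $q(\omega)$ has $E_Mq^2\le1$, then*
$$h^2(P,M)\le3+E_\nu q^2-4E_M[rq].$$

*Proof.* Minimising over real $q$ gives
$$(r^2+1)(q^2+1)-4rq\ge\frac{(r^2-1)^2}{r^2+1}\ge(r-1)^2.$$
Take expectations under $M$ and use $\nu=r^2M$. ■

**Theorem 2** *There are constants $C_0,c_0$, depending only on $D$, with the following property. Let $\lambda\ge C_0\ln(2nk)$. Let $A,B$ be nonnegative multiples of members of $\mathcal S_D$, with $A+B\ge M$ pointwise and total mass at most $e^\lambda$. Then $f=\sqrt{A/(A+B)}$, as a function of the noise of $M$, satisfies*
$$\|f-f^{\le s}\|_2\le e^{-\lambda}\qquad\text{for }s\ge\lambda^{c_0}.$$

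Theorem 2 is proved in Section 3.

*Proof of Theorem 1.* Theorem 2 gives accuracy under $M$, which is useful under $Q$ only where $Q/M$ is bounded. We will first show that $P$ and $Q$ have little common mass elsewhere.

Put $\theta=N^{-4}$, $K=N^{5D+5}$, $K'=K\theta^{-D-1}$ and $\delta=N^{-2}/K$. Let $\lambda$ be a sufficiently large constant multiple of $\ln N$, and let $s=\lceil\lambda^{c_0}\rceil+D$.

*Step 1: residuals control squares.* Any $2s$ nodes lie in a parent-closed set $S$ of size at most $t_1=2s(D+1)$. Given all node states, the law of $\omega_S$ depends only on the states in $S$, and it is the same under $\nu$ and $M$. Residuals on $S$ sum to zero. So, if $t\ge t_1$, the two laws of $\omega_S$ are within $2k^{t_1}N^{-t}$ in $\ell_1$.

If $|g|\le1$, then $\sum_{|S|\le s}\|g_S\|_\infty\le(2n+1)^s$. For large enough $c$, the $\ell_1$ distance above is at most $\delta(2n+1)^{-2s}$, and hence
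$$E_\nu(g^{\le s})^2\le E_Mg^2+\delta.\tag{2}$$

*Step 2: large ratios.* Let $\xi(\omega)=\min\{P(x),Q(x)\}M(\omega\mid x)$, so that $\xi\le\nu$. We claim that
$$\xi\{Q/M>K\}\le\tfrac12N^{-2}.\tag{3}$$

Call $\omega$ *rare* if some node takes a state whose probability, given its parent's state if any, is below $\theta$. By Step 1, $\nu(\text{rare})\le nk\theta+n\delta$.

Number the leaves in depth-first order, and let $z^i$ be the joint state of the hidden ancestors of leaf $i$. Define
$$U_0=1,\qquad U_i=\frac{Q(x_{\le i})}{M(x_{\le i},z^i)}.$$
An ancestor of leaf $i$ that is not an ancestor of leaf $i-1$ has no earlier leaf below it. So, if $\omega$ is not rare,
$$M(x_{\le i},z^i)\ge M(x_{\le i},z^i,z^{i-1})\ge\theta^{D+1}M(x_{<i},z^{i-1}),$$
and thus $U_i\le\theta^{-D-1}U_{i-1}$. The last $U_i$ is at least $Q(x)/M(x)$. Therefore every non-rare $\omega$ with $Q/M>K$ lies in one of the at most $nk^D$ events
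$$E_{i,a}=\{z^i=a,\ K<U_i\le K'\},\qquad M(a)\ge\theta^D.$$

Fix $i,a$, and let $g=\mathbf 1[z^i=a]\sqrt{U_i/(U_i+K)}$. Then $E_Mg^2\le1/K$, and $g>0.7$ on $E_{i,a}$. Apply Theorem 2 to the model $M(x_{\le i}\mid a)$, with $A=Q(x_{\le i})$ and $B=KM(x_{\le i},a)$. The indicator in $g$ adds at most $D$ to the degree. So $q=g^{\le s}$ satisfies $\|g-q\|_2\le e^{-\lambda}$.

Both $g$ and $q$ depend only on the noise $\omega'$ of the first $i$ leaves and their ancestors. Under $M$, given $z^i=a$, the later leaves are independent of $\omega'$. On $E_{i,a}$ we therefore have
$$\xi(\omega')\le Q(x_{\le i})M(\omega'\mid x_{\le i},a)=U_iM(\omega')\le K'M(\omega').$$
On this event either $q\ge1/2$ or $|g-q|\ge1/5$. Using (2) in the first case gives
$$\xi(E_{i,a})\le4(1/K+\delta)+25K'e^{-2\lambda}.$$
Summing over $i,a$ and adding the rare event proves (3).

Since $PQ=\min\{P,Q\}\max\{P,Q\}$, Cauchy–Schwarz and (3) give
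$$\sum_{Q/M>K}\sqrt{PQ}\le1/N.\tag{4}$$

*Step 3: comparison.* Let $f=\sqrt{Q/(Q+NKM)}$ and $q=\sqrt{NK}\,f^{\le s}$. Then $E_Mq^2\le NK\,E_Mf^2\le1$, and (2) gives $E_\nu q^2\le1+1/N$. Where $Q/M\le K$, we have $\sqrt{NK}f\ge(1-1/N)\sqrt{Q/M}$. By Theorem 2 and (4),
$$E_M[rq]\ge\operatorname{aff}(P,Q)-3/N.$$
Lemma 2 now gives $h^2(P,M)\le2h^2(P,Q)+13/N$, which proves (1). The last assertion follows from Lemma 1. ■

In the LC setting of [15], the order can be made logarithmic and independent of the number of variables. The proof truncates the square root of a product distribution, much as [1] truncates product states.

**Theorem 3** *Let $M$ be an LC model with at most $k$ classes and positive parameters, over any finite alphabets. Let $0<\varepsilon<1$ and $s=\lceil48\log_2(20k/\varepsilon)\rceil$. If no split of order at most $2s+1$ raises $LL(M)$, then $h^2(P,M)\le2h^2(P,Q)+\varepsilon$ for every LC model $Q$ with at most $k$ classes.*

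*Proof.* By Lemma 1, all residuals of order at most $2s+1$ vanish. Write $M=\sum_aw_aR_a$ and $Q=\sum_j\pi_jQ_j$, and let $\tau=(\varepsilon/20k)^8$.

Fix $a,j$. For a set $I$ of variables, let $\psi=\prod_{i\in I}\sqrt{Q_{j,i}/R_{a,i}}$. Under $R_a$ it has norm 1 and mean $\alpha_I=\prod_{i\in I}\alpha_i$, where $\alpha_i=\operatorname{aff}(Q_{j,i},R_{a,i})$. Moreover,
$$\sum_S2^{|S|}\|\psi_S\|_2^2=\prod_{i\in I}(2-\alpha_i^2)\le\alpha_I^{-2}.$$
So $\|\psi-\psi^{\le s}\|_2\le\tau$ if $\alpha_I\ge\tau^2$ or $|I|=1$.

Suppose that $\operatorname{aff}(R_a,Q_j)<\tau$. Then a single variable or an initial segment gives such a set $I$ with $\alpha_I<\tau$. For this set,
$$Q_j\{\psi\le2\tau^{-1/2}\}\le2\sqrt\tau,\qquad Q_j\{|\psi-\psi^{\le s}|>\psi/2\}\le4\tau^2.$$
Outside these events $\psi^{\le s}>\tau^{-1/2}$, and vanishing residuals give $\nu\{z=a,\ \psi^{\le s}>\tau^{-1/2}\}\le\tau$. Hence $\sum_x\min\{P,Q_j\}M(a\mid x)\le4\sqrt\tau$.

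If $\operatorname{aff}(R_a,Q_j)<\tau$ for every $a$, it follows that $\operatorname{aff}(P,Q_j)\le\sqrt{8k}\,\tau^{1/4}$, and we put $f_j=0$. Otherwise choose $a$ with $\operatorname{aff}(R_a,Q_j)\ge\tau$, let $I$ contain all variables, and put $f_j=\sqrt{R_a}\,\psi^{\le s}$. Then $f_j$ is within $\tau$ of $\sqrt{Q_j}$ in $\ell_2$, and
$$\sum_xPf_j^2/M=w_a^{-1}E_\nu\big[\mathbf 1[z=a](\psi^{\le s})^2\big]=\sum_xf_j^2\le1.$$

The function $q=(\sum_j\pi_jf_j^2/M)^{1/2}$ thus has $E_Mq^2=E_\nu q^2\le1$ and
$$E_M[rq]\ge\operatorname{aff}(P,Q)-\tau-k\sqrt{8k}\,\tau^{1/4}\ge\operatorname{aff}(P,Q)-\varepsilon/4.$$
Apply Lemma 2. ■

Parity, the usual obstruction for latent trees [18], gives a lower bound.

**Theorem 4** *Let $k=2^b\ge4$. There are a one-class model $M$ and an HLC model $P$ of depth $D$, with at most $k$ states per node, such that $h^2(P,M)=2-\sqrt2$ and no split of order at most $b^D$ raises $LL(M)$.*

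*Proof.* Take the complete $b$-ary tree with $b^D$ binary leaves. Each hidden state consists of one bit for each child. The root is uniform on strings of even parity. Every other hidden node is uniform on strings whose parity is the bit it receives. Each leaf copies its bit. Then $P$ is uniform on even strings.

Let $M$ be uniform on all strings. A cell $C$ that omits a leaf has $P(C)=M(C)$. By Jensen's inequality, $E_P\ln(1-\alpha+\alpha\mathbf 1_C/M(C))\le0$. ■

So the exponent in Theorem 1 is at least $D$, and the dependence on $k$ in Theorem 3 is optimal up to a constant. Taking $b=2$ shows that, without a depth bound, a useful split may need every manifest variable.

The hidden variables in the residuals are also needed. Give weight proportional to $\binom{2k-1}{j}$ to a class of independent coins with bias $j/(2k-1)$. Even and odd $j$ define two $k$-class models. By finite differences, their marginals agree up to order $2k-2$. Yet their squared Hellinger distance tends to 2 as the number of coins grows.

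### 2.3 An Algorithm for Improving or Certifying a Model

The algorithm *SplitOrCertify* in Figure 1 takes $M$ and fresh independent samples from $P$. Let $N,t$ be as in Theorem 1, and let $\eta=N^{-t}$.

1. For each cell $C$ of order at most $t$, estimate its residual by averaging $M(C\mid x)-M(C)$ over the samples.
2. If an estimate exceeds $3\eta/4$, return the split at that cell with weight $\eta/(2-2M(C))$.
3. Otherwise accept $M$.

Figure 1: Algorithm *SplitOrCertify*

There are at most $N^t$ cells, and each posterior probability is computed by belief propagation. By Hoeffding's inequality, $N^{O(t)}$ samples and arithmetic operations make all estimates accurate to $\eta/4$ with probability at least $1-1/N$. In that event:

- A returned split raises $LL(M)$ by at least $\eta^2/2$.
- An accepted model satisfies (1).
- If $P=M$, the model is accepted.

In particular, this is a quasi-polynomial goodness-of-fit test against all alternatives in $\mathcal S_D$, and it does not search over their trees.

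## 3 Low-Degree Approximation of Likelihood Ratios

We prove Theorem 2 by random restrictions, following the strategy of Linial, Mansour and Nisan [17] for Boolean circuits. The reduction to two values per coordinate is as in [3]. Likelihood ratios also add up many weak effects, so a restriction will leave a decision tree plus a small polynomial. A related approximation for the score of a Gaussian mixture appears in [10].

All levels $\lambda,\Lambda$ below are at least $C_0\ln(2nk)$, with $C_0$ chosen last. The lemmas are applied $O(D)$ times in succession, so all exponents and implied constants depend only on $D$. We write $[z]_a$ for $z$ clipped to $[-a,a]$.

### 3.1 Simple Functions

Divide the manifest variables into *blocks*, and let $\mu=\prod_i\mu_i$ make the blocks independent. The laws $\mu_i$ are arbitrary.

Draw independent $x,x'\sim\mu$ and a uniform bit $\sigma_i$ for each block. Let $y_i$ be $x_i$ or $x_i'$ according to $\sigma_i$, so that $y\sim\mu$. Declare each bit *free* independently with probability $p$. The *$p$-cube* consists of all these choices except the values of the free bits.

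A *tree* or *polynomial* on the cube is a real-valued decision tree or polynomial in the free bits. It may depend on the cube and on extra randomness independent of the free bits. Probabilities and norms refer to all the randomness. A tree of depth $w$ is a polynomial of degree at most $w$. Restricting further passes trees and polynomials, with their guarantees, to any smaller $p$.

A function $\ell$ is *$\lambda$-simple* if, for some $p=\lambda^{-O(1)}$, there are a tree $T$ and a polynomial $q$ such that:

- The depth of $T$, the absolute values of $T$ and the degree of $q$ are at most $\lambda^{O(1)}$.
- $\|q\|_\lambda=(E|q|^\lambda)^{1/\lambda}\le1/\lambda$.
- $|\ell(y)-T-q|\le e^{-\lambda}$ with probability at least $1-e^{-\lambda}$.

Simplicity at level $\Lambda$ implies simplicity at level $\lambda$ when $\lambda\le\Lambda\le\lambda^{O(1)}$. A sum or difference of two $\lambda^2$-simple functions, plus a constant of size $\lambda^{O(1)}$, is $\lambda$-simple.

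A function $F\ge0$ with $E_\mu F\le1$ is *tame* if $\ln(F+e^{-\lambda})$ is $\lambda$-simple at every level $\lambda$. Such a function of a single block is tame: take $T=[\ln(F+e^{-\lambda})]_{2\lambda}$ and $q=0$.

Let $\varphi(z)=(1+e^z)^{-1/2}$.

**Lemma 3** *If $\ell$ is $\lambda$-simple, then $f=\varphi(\ell)$ is within $e^{-\lambda/3}$ in $L^2(\mu)$ of a function of degree $\lambda^{O(1)}$ in the blocks.*

*Proof.* The function $\varphi$ is holomorphic and bounded by 1 on $|\operatorname{Im}z|\le1$. So its Taylor coefficients at real points are bounded by 1. Keep the first $m=\lfloor\lambda/2\rfloor$ terms of the expansion of $\varphi(T+q)$ at $T$. Treating $|q|\le1/2$ and $|q|>1/2$ separately bounds the error by $3(2|q|)^m$, whose $L^2$ norm is at most $3(2/\lambda)^m$. Thus $f(y)$ is within $O(e^{-\lambda/2})$ of a polynomial of degree $d=\lambda^{O(1)}$ on the cube.

Flipping each free bit with probability $(1-\rho)/2$ resamples each block with probability $p(1-\rho)/2$. Let $W_j$ be the Fourier weight of $f$ at level $j$ on the cube. Then
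$$\sum_j\rho^jEW_j=\sum_S\|f_S\|_2^2\,(1-p/2+p\rho/2)^{|S|}.$$
Comparing coefficients gives $\sum_S\|f_S\|_2^2\Pr[\operatorname{Bin}(|S|,p/2)>d]=O(e^{-\lambda})$. The probability is at least $1/2$ when $|S|\ge8d/p$. ■

We use Håstad's switching lemma [12], [19, Section 4.4]. If a random restriction leaves each variable free with probability $p'$, a DNF of width $w$ then requires decision tree depth at least $d$ with probability at most $(5p'w)^d$. We combine it with estimation of sums by exponential variables, as in [6].

**Lemma 4** *Let $Y$ be a finite sum of nonnegative trees of depth at most $\Lambda$ on a $p$-cube. On a $p/(10\Lambda)$-cube, some tree of depth $\Lambda^{O(1)}$ is within $1/\Lambda$ of $[\ln Y]_\Lambda$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* Write $Y=\sum_jY_j$. For an integer $a$ and independent standard exponentials $X_j$, the formula $\bigvee_j[Y_j>e^aX_j]$ is a DNF of width at most $\Lambda$. At any given point it is false with probability $\exp(-Ye^{-a})$.

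Take $\lceil\Lambda^4\rceil$ independent copies for every $|a|\le\Lambda+1$. By Hoeffding's inequality, all frequencies are accurate to $\Lambda^{-1.4}$, except with probability $e^{-\Lambda}/2$. Values of $[\ln Y]_\Lambda$ more than $1/\Lambda$ apart give probabilities $\Omega(1/\Lambda)$ apart for some $a$. So the frequencies determine the required estimate.

After restriction, all $O(\Lambda^5)$ formulas have decision trees of depth at most $2\Lambda$, except with probability $O(\Lambda^5)4^{-\Lambda}$. Evaluate them in turn. ■

### 3.2 Sums and Products

**Lemma 5** *Let $\ell_j$ be at most $k+1$ functions that are $\lambda^3$-simple. If $w_j\ge0$ and $1\le\sum_jw_j\le2$, then $\ln\sum_jw_je^{\ell_j}$ is $\lambda$-simple.*

*Proof.* Let $\Lambda=\lambda^3$, and let $T_j,q_j$ represent $\ell_j$. The sum $Y=\sum_jw_je^{T_j}$ has $|\ln Y|\le b$ for some $b=\lambda^{O(1)}$, which we take to bound the depths as well. Apply Lemma 4 at level $(b\Lambda)^2$ and clip the result to $[-b,b]$, obtaining $T$. The polynomial $\zeta=Ye^{-T}$ is at most $e^{2b}$, so $\|\zeta-1\|_\Lambda\le1/\Lambda$.

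Define
$$\Psi(s)=\ln\Big(1+s(\zeta-1)+e^{-T}\sum_jw_je^{T_j}(e^{sq_j}-1)\Big).$$
Then $T+\Psi(1)=\ln\sum_jw_je^{T_j+q_j}$. The $l$th Taylor coefficient $\Psi_l$ at $s=0$ is a polynomial on the cube of degree $l\lambda^{O(1)}$.

Let $a=\max\{|\zeta-1|,\max_j|q_j|\}$ and $\rho=8a(1+a)$. Then $\|a\|_\Lambda\le2/\Lambda$ and $\|\rho\|_{\Lambda/2}\le20/\Lambda$. For complex $|s|\le1/\rho$, the argument of the logarithm is within $3/8$ of 1. Cauchy's estimate gives $|\Psi_l|\le\rho^l$.

Put $q=\sum_{l=1}^{\lceil\lambda\rceil}\Psi_l$. Then $\|q\|_\lambda\le\sum_l(20/\Lambda)^l\le1/\lambda$. Except with probability $(200/\Lambda)^{\Lambda/2}$, we have $\rho\le1/10$ and hence $|\Psi(1)-q|\le10^{-\lambda}$. Finally, $\ln\sum_jw_je^{\ell_j}$ is 1-Lipschitz in the maximum norm of $(\ell_j)$, so the errors in representing the $\ell_j$ are negligible. ■

Applying Lemma 5 at level $4\lambda$ to $\ln(e^\ell+e^{-\lambda})$ gives the following fact.

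> **(∗)** If $\ell$ is $\lambda^4$-simple and $|e^\ell-F|\le e^{-4\lambda}$ with probability at least $1-e^{-4\lambda}$, then $\ln(F+e^{-\lambda})$ is $2\lambda$-simple.

Also, if $E\sqrt F\le e^{-3\lambda}$, Markov's inequality shows that the constant $-\lambda$ represents $\ln(F+e^{-\lambda})$. In the next two proofs we exclude this case.

**Lemma 6** *Suppose that the variables are also divided into groups, and that $\mu$ makes all intersections of a block with a group independent. If $F_u$ is a tame function of group $u$ for every $u$, then $F=\prod_uF_u$ is tame.*

*Proof.* Fix $\lambda$. Since $\prod_uE\sqrt{F_u}>e^{-3\lambda}$,
$$\sum_u(1-E\sqrt{F_u})\le3\lambda,\qquad\sum_uE(\sqrt{F_u}-1)^2\le6\lambda.\tag{5}$$
Let $L=\lambda^4$, $\gamma=L^{-5}$ and $\Lambda=L^{14}$. Put $\ell_u=\ln(F_u+e^{-\Lambda})$ and $\ell=\sum_u\ell_u$. We have $E|e^\ell-F|\le2ne^{-\Lambda}$, so by (∗) it suffices to show that $\ell$ is $L$-simple.

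By (5), $\sum_uE\min\{\ell_u^2,1\}=O(\lambda)$. Split $\ell_u$ into $s_u=[\ell_u]_\gamma$ and $b_u=\ell_u-s_u$. Below, *usually* means except with probability $O(e^{-L^3})$.

*Small parts.* Let $y^W$ be $y$ with the blocks in $W$ resampled, and define
$$I_i=\sum_uE\big(s_u(y)-s_u(y^{\{i\}})\big)^2.$$
For any $f$,
$$E\big(f(y)-f(y^W)\big)^2=2\sum_{S\cap W\ne\emptyset}\|f_S\|_2^2.\tag{6}$$
Now $s_u$ is an $O(1)$-Lipschitz function of $\varphi(\ell_u)$, whose variance is at most $E\min\{\ell_u^2,1\}$. Lemma 3 at level $\Lambda$ and (6) therefore give $\sum_iI_i\le\lambda^{O(1)}$. So $J=\{i:I_i>\gamma^2\}$ has size $\lambda^{O(1)}$. Choose $p$ with $p\sum_iI_i\le\gamma^2$.

Obtain $y^\circ$ from $y$ by replacing the free bits outside $J$ with extra random bits. Then $T_0=[\sum_us_u(y^\circ)]_\Lambda$ is a tree of depth at most $|J|$.

The clipping in $T_0$ is usually inactive. Indeed, with $a_u=e^{\ell_u/2}-1$ we have $s_u=2a_u+O(a_u^2/\gamma)$. By (5), $\sum_us_u$ has mean $O(\lambda/\gamma)$ and variance $O(\lambda)$, and Bernstein's inequality applies.

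Let $W$ be the set of bits changed in forming $y^\circ$. Given $W$, the differences $\Delta_u=s_u(y)-s_u(y^\circ)$ are independent, symmetric and bounded by $2\gamma$. By (6), their total variance is at most $\sum_{i\in W}I_i$. Since $W$ avoids $J$,
$$E\exp\Big(\sum_u\frac{\Delta_u}{2\gamma}\Big)\le E\exp\Big(\sum_{i\in W}\frac{I_i}{4\gamma^2}\Big)\le\exp\Big(\frac p{\gamma^2}\sum_iI_i\Big)\le e.$$
So usually $|\sum_us_u(y)-T_0|\le2\gamma L^3=2L^{-2}$.

*Large parts.* The number of $u$ with $|\ell_u|>\gamma/2$ is a sum of independent indicators with mean $O(\lambda/\gamma^2)$. It is usually at most $L^{11}$.

Let $T_u,q_u$ represent $\ell_u$ at level $\Lambda$. Usually $|\ell_u-T_u|\le3/\Lambda$ for all $u$. Then $\beta_u=T_u-[T_u]_\gamma$ equals $b_u=0$ when $|\ell_u|\le\gamma/2$, and is within $3/\Lambda$ of $b_u$ otherwise. So usually $\sum_u|\beta_u-b_u|\le3L^{-3}$ and $\sum_u|\beta_u|\le\lambda^{O(1)}$.

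Apply Lemma 4, at a large enough power of $\lambda$, to the sums of the positive and negative parts of the $\beta_u$. After exponentiating and clipping, we obtain a tree $T_1$, with depth and values at most $\lambda^{O(1)}$, that is usually within $L^{-2}$ of $\sum_u\beta_u$.

*Conclusion.* Put $T=T_0+T_1$ and $q=\sum_u(T_u+q_u)-T$. Then $|\ell-T-q|\le ne^{-\Lambda}$, except with probability $ne^{-\Lambda}$. Usually $|q|\le5L^{-2}$. Also $\|q\|_{2L}\le n\lambda^{O(1)}$. By Hölder's inequality,
$$\|q\|_L\le5L^{-2}+n\lambda^{O(1)}e^{-L^2/2}\le1/L.\qquad■$$

The next lemma removes the requirement that $\mu$ respect the groups. This is what allows the two models to have different trees.

**Lemma 7** *For every $Q\in\mathcal S_D$ and every $\mu$ with independent blocks, $Q/\mu$ is tame.*

*Proof.* We use induction on $d$ for $Q\in\mathcal S_d$. The case $d=0$ involves one block. Mixtures of tame functions are tame, by Lemma 5 and the identity
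$$\sum_jw_jF_j+e^{-\lambda}=\sum_jw_j(F_j+e^{-\lambda^3})+(e^{-\lambda}-e^{-\lambda^3}).$$
So let $Q=\prod_uQ_u$ with $Q_u\in\mathcal S_{d-1}$, and let $F=Q/\mu$. The factors define the groups. Fix $\lambda$ and assume $\operatorname{aff}(Q,\mu)>e^{-3\lambda}$.

*A common refinement.* We have
$$\operatorname{aff}(Q,\mu)=\sum_a\prod_i\sqrt{\mu_i(a_i)Q(a_i\mid a_{<i})}.$$
Divide each nonzero term by $\prod_i\operatorname{aff}(\mu_i,Q(\cdot\mid a_{<i}))$. Summing from the last block to the first shows that the new sum is at most 1. Hence, for some $a$, the block laws $\chi_i=Q(\cdot\mid a_{<i})$ satisfy $\prod_i\operatorname{aff}(\mu_i,\chi_i)\ge e^{-3\lambda}$. With $h_i^2=h^2(\mu_i,\chi_i)$, we get $\sum_ih_i^2\le6\lambda$. Each $\chi_i$ is a product over groups, so Lemma 6 applies under $\chi=\prod_i\chi_i$.

*Irregular blocks.* Call a value of block $i$ *irregular* if $\mu_i>2\chi_i$ there. These values have $\mu_i$-probability at most $12h_i^2$. If their probability exceeds $1/2$, call all values of the block irregular.

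Let $J$ be the set of blocks where $x_i$ or $x_i'$ is irregular. Its size is a sum of independent indicators with mean $O(\lambda)$. Except with probability $e^{-2\lambda}$,
$$|J|\le\lambda^2\qquad\text{and}\qquad\kappa=Q(y_J)/\mu(y_J)\le e^{\lambda^4}.\tag{7}$$
For the second bound, use Markov's inequality for each of the at most $(n+1)^{\lambda^2}$ possible sets.

Condition on $J$ and on $x_J,x_J',\sigma_J$, and assume (7). If $\kappa=0$ then $F=0$, so assume $\kappa>0$. On the remaining blocks, $x,x'$ are independent draws from $\mu'=\prod_{i\notin J}\mu_i'$, where $\mu_i'$ is $\mu_i$ conditioned on regular values.

We have $\mu_i'\le4\chi_i$ and $h^2(\mu_i',\chi_i)=O(h_i^2)$, so $E_{\chi_i}(\mu_i'/\chi_i)^2\le1+O(h_i^2)$. Also $\mu_i'\le(1+O(h_i^2))\mu_i$. Thus, on these blocks, the density of $\mu'\times\mu'$ has $L^2$ norm $e^{O(\lambda)}$ with respect to both $\chi\times\chi$ and $\mu\times\mu$. Let $\Lambda=\lambda^{16}$. By Cauchy–Schwarz, a function that is $\Lambda$-simple under either $\chi$ or $\mu$ is $\lambda^8$-simple under $\mu'$.

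*Combining the factors.* Write $F=\kappa GH$, where
$$G=\frac{Q(y_{-J}\mid y_J)}{\chi(y_{-J})},\qquad H=\frac{\chi(y_{-J})}{\mu(y_{-J})}.$$
By induction and Lemma 6, $G$ is tame under $\chi$. By Lemma 6 with the blocks as groups, $H$ is tame under $\mu$. So
$$\ell=\ln(\kappa+e^{-\Lambda})+\ln(G+e^{-\Lambda})+\ln(H+e^{-\Lambda})$$
is $\lambda^4$-simple under $\mu'$.

Markov's inequality and the same change of measure give $G,H\le e^{\lambda^4}$, except with probability $e^{-4\lambda}$. In that case $|e^\ell-F|\le e^{-\Lambda/2}$. By (∗), $\ln(F+e^{-\lambda})$ is $2\lambda$-simple under the conditioning.

Finally, query the free bits in $J$ first and use the corresponding representation, taking $T=q=0$ when (7) fails. This adds at most $\lambda^2$ to depth and degree, and shows that $\ln(F+e^{-\lambda})$ is $\lambda$-simple. ■

### 3.3 Proof of Theorem 2

We use induction on the depth of $M$, keeping $A,B$ multiples of members of $\mathcal S_D$. A single leaf has one noise variable, so there is nothing to prove.

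Otherwise condition on the root state. On states of probability below $e^{-3\lambda}$, approximate $f$ by zero, at total squared error at most $ke^{-3\lambda}$. For any other state, the conditional law $\mu$ has independent blocks, one for each child. Multiplying $A,B$ by $e^{3\lambda}$, we may assume that $A+B\ge\mu$ and that their total mass is at most $e^{4\lambda}$.

First we bound the number of blocks in a Hoeffding component. Write $A=\alpha Q_1$ with $Q_1\in\mathcal S_D$, and let $\Lambda=\lambda^4$. Put $\tilde A=(\alpha+e^{-\Lambda})(Q_1/\mu+e^{-\Lambda})$, and define $\tilde B$ likewise. These exceed $A/\mu$ and $B/\mu$ by at most $e^{-\Lambda/2}$ in mean. Since $(A+B)/\mu\ge1$,
$$\|f-\varphi(\ln\tilde B-\ln\tilde A)\|_2^2\le2e^{-\Lambda/2}.$$
By Lemma 7, $\ln\tilde B-\ln\tilde A$ is $\lambda^2$-simple. By Lemma 3, the components of $f$ meeting more than some $s_1=\lambda^{O(1)}$ subtrees have total squared norm at most $e^{-6\lambda}$.

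Next fix the noise outside the subtree of one child $i$. Then $f=\sqrt{A'/(A'+B')}$, where $A'=A(\cdot,x_{-i})/\mu(x_{-i})$ and $B'$ is defined likewise. These are multiples of members of $\mathcal S_D$, and $A'+B'\ge\mu_i$. Their total mass has mean at most $e^{4\lambda}$, so it exceeds $e^{10\lambda}$ with probability at most $e^{-6\lambda}$. By induction at level $10\lambda$, the components with more than some $s_2=\lambda^{O(1)}$ noise variables in this subtree have total squared norm at most $2e^{-6\lambda}$.

Every component of degree above $s_1s_2$ is of one of these two kinds. The indicator of the root state adds one to the degree. So the squared error at degree $s_1s_2+1$ is at most
$$ke^{-3\lambda}+(2n+1)e^{-6\lambda}\le e^{-2\lambda}.\qquad■$$

## 4 Discussion

Suppose that the data come from a model of bounded depth. By Theorem 1, a fitted HLC model of bounded depth is either close to the truth or can be improved by splitting one state at each of polylogarithmically many hidden variables. This holds even if the fitted tree is wrong.

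The theorem also applies to structural EM. List a parent-closed set $S$ with parents first. The divergence $KL(\nu_S\|M_S)$ is a sum with one term for each $v\in S$. That term is the gain in expected complete-data log-likelihood from making the earlier nodes of $S$ the parents of $v$ and refitting its table. So unpenalised structural EM that allows $t$ parents can stop at a model $M$ as in Section 2.1 only if all residuals of order at most $t$ vanish. Such a model satisfies (1).

Several questions remain. The exponent in Theorem 1 is large, and the thresholds are not practical. We do not know whether order $O((\log N)^D)$, matching Theorem 4, is enough. Moreover, each split increases some cardinalities, and the required order grows with them. Our results therefore do not show that repeated splitting terminates quickly. A merging operation, as proposed in [15], would need to control this growth.

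## References

[1] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.

[2] Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 46, 2018.

[3] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

[4] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM*, 57, 2010. (The Boolean analogue of passing from low-order marginals to global tests.)

[5] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

[6] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

[7] C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*, 2017.

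[8] N. Friedman. The Bayesian structural EM algorithm. In *UAI*, 1998.

[9] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. In *NIPS*, 2002.

[10] K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

[11] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

[12] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[13] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *NIPS*, 2016.

[14] G. Karčiauskas. *Learning with Hidden Variables: A Parameter Reusing Approach for Tree-Structured Bayesian Networks*. PhD thesis, Aalborg University, 2005.

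[15] G. Karčiauskas, F. V. Jensen, and T. Kočka. Parameter reusing in learning latent class models.

[16] B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 1983.

[17] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

[18] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16, 2006.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] N. Ueda, R. Nakano, Z. Ghahramani, and G. E. Hinton. SMEM algorithm for mixture models. *Neural Computation*, 12, 2000.

[21] N. L. Zhang. Hierarchical latent class models for cluster analysis. In *AAAI*, 2002.

[22] M. Zhou, W. Xu, M. Fazel, and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
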